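\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,stmaryrd}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ival}[1]{\llbracket #1 \rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hP}{\widehat P}
\newcommand{\hT}{\widehat T}
\newcommand{\hW}{\widehat W}
\newcommand{\oV}{\overline V}

\title{Optimal Horizon Dependence for\\ Hierarchical Best Policy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm, HBPI-Express, for hierarchical best policy identification when both levels are learned in parallel and the subproblems share their dynamics.
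Under the conditions of Jonsson, Kaufmann, Tedeschi and Steccanella, it lowers the sample complexity from $\widetilde\cO(SA\bm H^4H^6/\varepsilon^2)$ to $\widetilde\cO(SA\bm H^3H^4/\varepsilon^2)$, where $\bm H$ and $H$ are the high-level and low-level horizons.
For sparse rewards it lowers the bound from $\widetilde\cO(SA\bm H^2H^2/\varepsilon^2)$ to $\widetilde\cO(SA\bm H/\varepsilon^2)$.
We prove that both rates are optimal up to logarithmic factors.
The upper bounds follow from a single theorem under a weaker assumption, which holds with some finite constant whenever the optimal subproblem policies determine the high-level problem uniquely.
\end{abstract}

\section{Introduction}

In hierarchical reinforcement learning (HRL), a high-level policy repeatedly calls one of $K$ subproblems.
Each subproblem is a Markov decision process (MDP) with its own reward, and its policy controls the agent until the call ends.
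The high level therefore faces a semi-Markov decision process (SMDP) whose dynamics depend on the subproblem policies.
When both levels are learned in parallel, low-level errors change the problem that the high level is trying to solve.

\citet{jonsson2026} gave the first explicit sample complexity bounds for this setting.
In their model an episode consists of $\bm H$ calls of $H$ steps each, and the subproblems share an unknown transition kernel on $S$ states and $A$ actions.
They analyze an algorithm, HBPI-UCRL, under two conditions that tie the outcome of a call to the suboptimality of the subproblem policy.
We know of no later improvement of their bounds, and of no lower bound for their model.

We determine the optimal dependence on both horizons.
The table shows the coefficient of $\log(1/\delta)/\varepsilon^2$ in the number of episodes, up to logarithmic factors, for accuracy $\varepsilon$ and confidence $1-\delta$.
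\begin{center}
\begin{tabular}{lcc}
\toprule
 & General rewards & Sparse rewards\\
\midrule
HBPI-UCRL \citep{jonsson2026} & $SA\bm H^4H^6$ & $SA\bm H^2H^2$\\
HBPI-Express (Corollary~\ref{cor:main}) & $SA\bm H^3H^4$ & $SA\bm H$\\
Lower bound (Theorem~\ref{thm:lower}) & $SA\bm H^3H^4$ & $SA\bm H$\\
\bottomrule
\end{tabular}
\end{center}
For constant $\delta$, the bounds for HBPI-UCRL carry a further factor $S$.
In our $1/\varepsilon^2$ term this factor becomes $\min\{S,\log(2K\bm S)\}$, where $\bm S$ is the number of high-level states.
HBPI-Express follows the same protocol as HBPI-UCRL: it only executes hierarchical policies, and it decides from the data when to stop.

We also replace the two conditions by one weaker inequality with a sensitivity parameter $\lambda$.
The main idea of the analysis is that this inequality makes low-level suboptimality an \emph{exact penalty}.
If every primitive action is charged $\lambda$ times its gap in the current subproblem, the optimal hierarchical value becomes the optimal value of an ordinary dynamic program.
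If the action is credited the same amount instead, it becomes the minimum value of another.
These two programs do not depend on the data, so they provide fixed reference functions while the subproblem policies change.
We combine them with bonuses of order $1/n$, which are due to \citet{menard2021} and \citet{lee2025} in flat MDPs.

Sections~\ref{sec:rl} and~\ref{sec:hrl} set up the problem and state our assumption.
Section~\ref{sec:alg} contains the algorithm and its guarantee, and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:related} compares our results with earlier work, and Section~\ref{sec:disc} lists what remains open.
The proofs are in the appendices.

\paragraph{Notation}
We write $\ival n=\{1,\ldots,n\}$ and $a\wedge b=\min\{a,b\}$.
Boldface marks high-level objects.
The notation $\cO$ hides only absolute constants.
In formal statements $\widetilde\cO$ also hides logarithmic factors in $S,A,\bm H,H$ and $1/\varepsilon$.
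The abstract, like \citet{jonsson2026}, quotes rates for small $\delta$ and omits $\log(1/\delta)$.

\section{Reinforcement Learning}\label{sec:rl}

Consider an episodic MDP with $S$ states $\cS$, $A$ actions $\cA$, an unknown time-homogeneous kernel $P$, a known reward $R:\cS\times\cA\to[0,1]$ and horizon $H$.
For a kernel $p$ and $v:\cS\to\mathbb R$, let $pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$.
A policy $\pi$ is a sequence of maps $\pi_h:\cS\to\cA$, $h\in\ival H$, and $V^\pi_h(s;R)$ is its expected reward from state $s$ at step $h$ onwards.
The optimal values and the \emph{gaps} are given by $V_{H+1}=0$ and
\[
V_h(s)=\max_a\big[R(s,a)+PV_{h+1}(s,a)\big],\qquad
\Delta_h(s,a)=V_h(s)-R(s,a)-PV_{h+1}(s,a)\ge0 .
\]
By telescoping, every policy satisfies
\begin{equation}\label{eq:gaps}
V_1(s)-V_1^\pi(s;R)=\E^\pi\Big[\sum_{h=1}^H\Delta_h(s_h,a_h)\,\Big|\,s_1=s\Big].
\end{equation}

\textbf{Estimating transitions.}
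Let $n^t(s,a)$ be the number of visits to $(s,a)$ in the first $t$ episodes.
Let $\hP^t(\cdot|s,a)$ be the empirical distribution of the states that followed these visits, taken to be uniform if there were none.
We measure its error in Hellinger distance.
With
\[
\beta(n)=\log(3SA/\delta)+S\log(e(1+n)),
\]
we show in Appendix~\ref{app:events} that with probability at least $1-\delta/3$,
\begin{equation}\label{eq:hell}
\sum_{s'}\Big(\sqrt{\hP^t(s'|s,a)}-\sqrt{P(s'|s,a)}\Big)^2\le\frac{\beta(n^t(s,a))}{n^t(s,a)}\qquad\text{for all }t,s,a.
\end{equation}
Throughout, a positive number divided by a zero count is $+\infty$.

\section{Hierarchical Reinforcement Learning}\label{sec:hrl}

We use the model of \citet{jonsson2026}.
There is a finite set $\Sigma$ of flat states with a known reward $Y:\Sigma\times\cA\to[0,1]$, and a set $\bm\cS$ of $\bm S$ high-level states.
They are linked to $\cS$ by known maps $f:\bm\cS\times\cS\to\Sigma$, $\bm g:\Sigma\to\bm\cS$ and $g:\Sigma\to\cS$.
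We write $Y_{\bm s}(s,a)=Y(f(\bm s,s),a)$.
Subproblem $k\in\ival K$ is the MDP of Section~\ref{sec:rl} with a known reward $R^k$, and all subproblems have the same kernel $P$.
We denote its optimal values and gaps by $V^k_h$ and $\Delta^k_h$, and we fix an optimal policy $\pi^{*,k}$, meaning one that takes only actions with zero gap.

An episode starts in a fixed state $\sigma_1$ and consists of $\bm H$ calls, hence of $N=\bm HH$ steps.
Call $m$ starts in $\sigma_m$, freezes $\bm s=\bm g(\sigma_m)$, and makes $H$ transitions under $P$ from $s_1=g(\sigma_m)$.
It earns $\sum_{h}Y_{\bm s}(s_h,a_h)$ and ends in $\sigma_{m+1}=f(\bm s,s_{H+1})$.
All $N$ transitions of the episode enter the counts $n^t$.

A \emph{hierarchical policy} $(\bm\pi,\pi)$ consists of maps $\bm\pi_m:\Sigma\to\ival K$ and one policy $\pi^k$ per subproblem.
In call $m$ it follows $\pi^k$ for $k=\bm\pi_m(\sigma_m)$.
Its expected reward from $\sigma_m=\sigma$ onwards is $\bm V_m^{\bm\pi,\pi}(\sigma)$.
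The optimal hierarchical value is $\bm V_m^*(\sigma)=\max_{\bm\pi}\bm V_m^{\bm\pi,\pi^*}(\sigma)$, with $\bm V^*_{\bm H+1}=0$.
The learner executes one hierarchical policy per episode and stops after $\tau$ episodes.
With probability at least $1-\delta$ it must return a hierarchical policy such that
\begin{equation}\label{eq:goal}
\big|\bm V_1^*(\sigma_1)-\bm V_1^{\widehat{\bm\pi},\widehat\pi}(\sigma_1)\big|\le\varepsilon .
\end{equation}

\textbf{Value bounds.}
The learner knows two positive numbers $B$ and $\bm B$.
The first bounds all subproblem values $V_h^k(s)$.
The second bounds the expected sum of the remaining rewards $Y$ of an episode, from any call, step and pair $(\bm s,s)$, however the remaining actions are chosen.
One can always take $B=H$ and $\bm B=\bm HH$.
With \emph{sparse rewards}, no trajectory of a subproblem and no episode collects a total reward above $1$, whatever its starting point, and one can take $B=\bm B=1$.
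(As in Appendix~F of \citet{jonsson2026}, we regard a sequence of calls as an episode of the flat problem.)

\textbf{A condition for learnability.}
Let $\mu^\pi(\cdot|s)$ be the law of $s_{H+1}$ when a subproblem policy $\pi$ starts in $s$.
The guarantees for HBPI-UCRL rest on the following conditions.

\begin{assumption}[\citealp{jonsson2026}]\label{ass:old}
For all $k$, $\bm s$, $s$ and every subproblem policy $\pi$, both
$\frac12\|\mu^\pi(\cdot|s)-\mu^{\pi^{*,k}}(\cdot|s)\|_1$ and $|V_1^\pi(s;Y_{\bm s})-V_1^{\pi^{*,k}}(s;Y_{\bm s})|$
are at most $V_1^k(s)-V_1^\pi(s;R^k)$.
\end{assumption}

We only need to control the effect of a call on the high-level value.
Define
\[
J_m^\pi(\sigma)=V_1^\pi(g(\sigma);Y_{\bm g(\sigma)})+\sum_{s'}\mu^\pi(s'|g(\sigma))\,\bm V^*_{m+1}(f(\bm g(\sigma),s'))
\]
and $\bm Q_m^*(\sigma,k)=J_m^{\pi^{*,k}}(\sigma)$, so that $\bm V^*_m(\sigma)=\max_k\bm Q^*_m(\sigma,k)$.

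\begin{assumption}\label{ass:new}
The learner knows a number $\lambda>0$ such that for all $m$, $\sigma$, $k$ and every subproblem policy $\pi$,
\[
\big|J_m^\pi(\sigma)-\bm Q_m^*(\sigma,k)\big|\le\lambda\big(V_1^k(g(\sigma))-V_1^\pi(g(\sigma);R^k)\big).
\]
\end{assumption}

The next proposition, proved in Appendix~\ref{app:penalty}, shows how general this assumption is.

\begin{proposition}\label{prop:ass}
(a) Assumption~\ref{ass:old} implies Assumption~\ref{ass:new} with $\lambda=1+\bm B$.
(b) If all choices of optimal subproblem policies give the same SMDP, that is, the same expected reward and law of $\sigma_{m+1}$ for each pair $(\sigma_m,k)$, then the inequality of Assumption~\ref{ass:new} holds for some finite $\lambda$.
\end{proposition}

\citet{jonsson2026} ask whether their conditions can be relaxed to cover subproblems that are not goal-directed.
By part (b), our results apply to every problem with a well-defined SMDP, given a bound on its sensitivity.

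\section{The HBPI-Express Algorithm}\label{sec:alg}

HBPI-Express chooses the subproblem policies by value iteration with a bonus.
During exploration the high level ignores $Y$ and calls the subproblems whose current policies lead to the largest uncertainty.
The reward $Y$ is used only once, after stopping.

\textbf{Bonuses.}
Fix $\varepsilon\in(0,\bm B]$ and $\delta\in(0,1)$, and let
\[
\Lambda=\bm B+\lambda B,\qquad
\eta=\frac B2\wedge\frac{\varepsilon}{96\bm H\lambda},\qquad
\bm\eta=\frac\varepsilon{24},\qquad
\iota(n)=\beta(n)\wedge\log\frac{18SANK\bm S}{\delta}.
\]
For a pair $(s,a)$ with $n=n^t(s,a)$, define
\[
\omega^t(s,a)=\frac{5B^2\iota(n)}{\eta n},\qquad
\bm\omega^t(s,a)=\frac{5\bm B^2\iota(n)}{\bm\eta n},\qquad
u^t(s,a)=\lambda\omega^t(s,a)+\bm\omega^t(s,a)+\frac{4\Lambda\beta(n)}{n}.
\]

\textbf{The low level.}
For each $k$ we use the recursion of \citet{lee2025}: $\oV^{t,k}_{H+1}=0$ and
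\begin{equation}\label{eq:low}
\oV_h^{t,k}(s)=B\wedge\max_a\big[R^k(s,a)+\omega^t(s,a)+\hP^t\oV^{t,k}_{h+1}(s,a)\big].
\end{equation}
The action $\pi_h^{t+1,k}(s)$ is a maximizer of the expression in brackets.

\textbf{The high level.}
We unroll an episode into \emph{nodes}.
A \emph{choice node} is a pair $(m,\sigma)$ with $m\in\ival{\bm H}$, and a \emph{terminal node} is a pair $(\bm H+1,\sigma)$.
A \emph{step node} is a tuple $(m,\bm s,k,h,s)$ with $m\in\ival{\bm H}$ and $h\in\ival H$.
Episodes start at $x_1=(1,\sigma_1)$, and the successors of a node are
\begin{align*}
x[k]&=(m,\bm g(\sigma),k,1,g(\sigma)) &&\text{if }x=(m,\sigma),\\
x[s']&=(m,\bm s,k,h+1,s') &&\text{if }x=(m,\bm s,k,h,s)\text{ and }h<H,\\
x[s']&=(m+1,f(\bm s,s')) &&\text{if }x=(m,\bm s,k,H,s).
\end{align*}
For a function $w$ on nodes and a step node $x$, let $w_x$ be the function $s'\mapsto w(x[s'])$.

The error function $L^t$ and the value estimate $\hW^t$ are zero at terminal nodes.
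At a step node $x=(m,\bm s,k,h,s)$, with $a=\pi_h^{t+1,k}(s)$,
\begin{equation}\label{eq:high}
L^t(x)=\Lambda\wedge\big[u^t(s,a)+\hP^tL^t_x(s,a)\big],\qquad
\hW^t(x)=\bm B\wedge\big[Y_{\bm s}(s,a)+\hP^t\hW^t_x(s,a)\big].
\end{equation}
At a choice node, $L^t(x)=\max_kL^t(x[k])$ and $\hW^t(x)=\max_k\hW^t(x[k])$.
An SMDP policy is greedy for one of these functions if it always selects a maximizing $k$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{HBPI-Express.} For $t=0,1,2,\ldots$:
\begin{enumerate}
\item Compute the subproblem policies $\pi^{t+1}$ from \eqref{eq:low}, and then $L^t$ from \eqref{eq:high}.
\item If $L^t(x_1)\le\varepsilon/72$, set $\tau=t$ and return $(\widehat{\bm\pi},\pi^{t+1})$, where $\widehat{\bm\pi}$ is greedy for $\hW^t$.
\item Otherwise run episode $t+1$ with $(\bm\pi^{t+1},\pi^{t+1})$, where $\bm\pi^{t+1}$ is greedy for $L^t$.
\end{enumerate}
\end{minipage}}
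\end{center}
Each iteration consists of backward recursions and takes time polynomial in $S,A,K,\bm S,|\Sigma|,\bm H$ and $H$.

\textbf{General analysis of HBPI-Express.}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\ell=\log(eSAN\Lambda/\varepsilon)$.
Under Assumption~\ref{ass:new}, with probability at least $1-\delta$, HBPI-Express returns a hierarchical policy that satisfies \eqref{eq:goal}, and
\[
\tau=\cO\bigg(\frac{SA\,(\bm B^2+\bm H\lambda^2B^2)\,\ell}{\varepsilon^2}
\Big(\log\frac1\delta+\min\big\{S\ell,\ \log(2SANK\bm S)\big\}\Big)
+\frac{S^2A\,(\bm B+\lambda B)\,\ell^2}{\varepsilon}\bigg).
\]
\end{theorem}

\textbf{General and sparse rewards.}
Substituting $\lambda=1+\bm B$ from Proposition~\ref{prop:ass}, with $(B,\bm B)=(H,\bm HH)$ or $(1,1)$, gives the following.

\begin{corollary}\label{cor:main}
Let $\varepsilon\le1$ and $\Gamma=\log(1/\delta)+\min\{S,\log(2K\bm S)\}$.
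Under Assumption~\ref{ass:old}, with probability at least $1-\delta$, HBPI-Express achieves \eqref{eq:goal} with
\[
\tau=\widetilde\cO\Big(\frac{SA\bm H^3H^4}{\varepsilon^2}\,\Gamma+\frac{S^2A\bm HH^2}{\varepsilon}\Big)
\]
for general rewards, and with
\[
\tau=\widetilde\cO\Big(\frac{SA\bm H}{\varepsilon^2}\,\Gamma+\frac{S^2A}{\varepsilon}\Big)
\]
for sparse rewards.
\end{corollary}

In the same notation, Theorems~4.1 and~4.2 of \citet{jonsson2026} give $SA\bm H^4H^6/\varepsilon^2$ and $SA\bm H^2H^2/\varepsilon^2$, each multiplied by $\log(1/\delta)+S$.
Up to logarithmic factors, we thus gain at least a factor $\bm HH^2$ in both settings, for all $\varepsilon\le1$, $\delta$, $K$ and $\bm S$.
With sparse rewards, the length of a call enters only through logarithms.

\section{Lower Bounds}\label{sec:lower}

The term $\bm H\lambda^2B^2$ has a simple interpretation.
The errors of the $\bm H$ calls add up after being amplified by $\lambda$, so the subproblems must be solved to accuracy $\varepsilon/(\bm H\lambda)$.
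This takes about $SAB^2(\bm H\lambda/\varepsilon)^2$ calls, and an episode supplies $\bm H$ of them.
In Appendix~\ref{app:lower} we prove that this cost is unavoidable.
We say that an algorithm \emph{achieves a goal in $t$ episodes} on a family of instances if on each instance, with probability at least $1-\delta$, it stops with $\tau\le t$ and its output meets the goal.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Let $S\ge8$, $A\ge2$, $\bm H\ge2$, $H\ge2\log_2S$, $B\in[1,H]$, $\bm B\in[1,\bm HH]$, $\lambda>0$, $\delta<1/4$ and $\varepsilon\le(\bm B\wedge\bm H\lambda B)/2304$.
There is a family of instances that differ only in $P$, have value bounds $B,\bm B$ and satisfy Assumption~\ref{ass:new}, on which achieving \eqref{eq:goal} in $t$ episodes requires
\[
t\ge c\,\frac{SA\bm H\lambda^2B^2}{\varepsilon^2}\log\frac1{4\delta}.
\]
The instances satisfy Assumption~\ref{ass:old} if $\lambda\le\bm B$, and they have sparse rewards if $B=\bm B=1$.
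\end{theorem}

Taking $\lambda=\bm B$ gives the last row of the table in the introduction.
Corollary~\ref{cor:main} is therefore optimal up to logarithmic factors when $\log(1/\delta)\ge S$.
For constant $\delta$ and small $\varepsilon$ it is optimal up to logarithmic factors that include $\log(2K\bm S)$.
The theorem also shows that no sample complexity bound can hold without a restriction on the sensitivity.

\textbf{The role of the absolute value.}
Criterion~\eqref{eq:goal}, which is that of \citet{jonsson2026}, rejects a policy that earns much more than $\bm V^*$ by solving the subproblems incorrectly.
The proof of Theorem~\ref{thm:lower} uses this.
The next result, proved in Appendix~\ref{app:one}, shows that it has to.
Consider the goal
\begin{equation}\label{eq:one}
\bm V_1^{\widehat{\bm\pi},\widehat\pi}(\sigma_1)\ge\max_{\bm\pi,\pi}\bm V_1^{\bm\pi,\pi}(\sigma_1)-\varepsilon,
\end{equation}
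which disregards the rewards $R^k$ and implies $\bm V_1^{\widehat{\bm\pi},\widehat\pi}(\sigma_1)\ge\bm V_1^*(\sigma_1)-\varepsilon$.

\begin{theorem}\label{thm:one}
Let $\varepsilon\le\bm B$ and $\ell=\log(eSAN\bm B/\varepsilon)$.
Without Assumption~\ref{ass:old} or~\ref{ass:new}, an algorithm that enumerates all hierarchical policies achieves \eqref{eq:one} in
$\cO\big(SA\bm B^2\ell\,(\log(1/\delta)+S\ell)/\varepsilon^2\big)$ episodes.
Conversely, for $S,A,\bm H,H,\bm B,\delta$ as in Theorem~\ref{thm:lower} and $\varepsilon\le\bm B/40$, there is a family on which achieving \eqref{eq:one} requires $\Omega\big(SA\bm B^2\log(1/(4\delta))/\varepsilon^2\big)$ episodes.
\end{theorem}

\section{Related Work}\label{sec:related}

The closest work is \citet{jonsson2026}.
We take from it the model, the PAC criterion, and the idea of comparing the outcome of a call with the suboptimality of the subproblem policy.
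Stopping on a truncated error function also follows that paper and \citet{kaufmann2021}.
HBPI-UCRL adds up $L_1$ errors of order $1/\sqrt n$ within a call and treats the sum as a confidence radius for the SMDP.
We never build confidence sets for the SMDP transitions, and we accumulate errors of order $1/n$ instead.

Other guarantees for HRL concern different models.
\citet{wen2020} bound the Bayesian regret when subproblems repeat.
\citet{drappo2024} bound the regret of learning both levels in terms of concentrability coefficients.
\citet{drappo2025} bound the regret for goal-directed subproblems with sparse rewards.
\citet{jonsson2026} convert the last result into a PAC bound $\widetilde\cO(SAK\bm HH/(\varepsilon^2\delta^2))$, which unlike our sparse-reward bound is polynomial in $H$ and $1/\delta$.
The lower bound of \citet{robert2023} is for subproblems that do not share a kernel, and so does not apply here.

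Several of our tools come from flat MDPs.
Our high-level exploration rule adapts RF-Express \citep{menard2021}, which maximizes a truncated sum of $1/n$ bonuses.
\citet{lee2025} showed that such bonuses give approximately optimistic values.
Our low-level update is theirs, and our maps $F_\pm$ in Appendix~\ref{app:main} are a version of the quadratic correction in their analysis.
Bounds without polynomial dependence on the horizon are known for flat time-homogeneous MDPs \citep{zhang2021,zhou2026}, and \citet{wang2024} obtain them through the Hellinger distance.
These results compete with the flat optimum and do not return hierarchical policies.
Our lower bounds use the tree construction of \citet{domingues2021}, to which we add a mechanism that amplifies low-level errors across calls.

Penalizing lower-level suboptimality is a classical device in bilevel optimization \citep{ye1995}, and \citet{shen2024} use it in gradient methods for bilevel reinforcement learning.
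Here the penalty appears only in the analysis, with both signs, to produce reference functions that do not depend on the data.

\section{Discussion}\label{sec:disc}

Our results settle the dependence on the two horizons, but some gaps remain.
We do not know whether the term of order $S^2A/\varepsilon$ is necessary, nor whether the factor $\min\{S,\log(2K\bm S)\}$ is needed for constant $\delta$.
HBPI-Express requires an upper bound on $\lambda$.
Assumption~\ref{ass:old} supplies one, but adapting to the smallest valid value is open.
It is also open whether the rate in Theorem~\ref{thm:one} can be reached in polynomial time if one only asks for a value of at least $\bm V^*_1(\sigma_1)-\varepsilon$.
Finally, we have not optimized the constants or evaluated the algorithm empirically.

\appendix

\section{Properties of Truncated Sums}\label{app:trunc}

Fix a hierarchical policy $(\bm\pi,\pi)$.
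Any kernel $p$ on $\cS$ then induces a Markov chain on nodes, whose transition operator we also denote by $p$:
\[
pw(x)=\begin{cases}
pw_x(s,\pi^k_h(s)) & \text{at a step node }x=(m,\bm s,k,h,s),\\
w(x[\bm\pi_m(\sigma)]) & \text{at a choice node }x=(m,\sigma).
\end{cases}
\]
We regard $u^t$, $\omega^t$, $\bm\omega^t$, $Y$ and $\Delta$ as functions on nodes.
At a step node they are evaluated at $(s,\pi_h^k(s))$, using $Y_{\bm s}$ and $\Delta_h^k$ for the last two.
At all other nodes they are zero.

A \emph{cost} is a function $c$ from nodes to $[0,\infty]$ that vanishes at terminal nodes.
Its \emph{truncated sum} $T_p[c]$ is zero at terminal nodes and is defined elsewhere by
\[
T_p[c]=\Lambda\wedge\big(c+p\,T_p[c]\big).
\]

\begin{lemma}\label{lem:trunc}
Let $c,c'$ be costs and $\alpha>0$.
\begin{enumerate}
\item[(i)] If a real function $w$ is zero at terminal nodes and satisfies $w\le\alpha\Lambda$ and $w\le\alpha c+pw$ at all other nodes, then $w\le\alpha T_p[c]$.
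\item[(ii)] $T_p[c]$ is nondecreasing in $c$, and $T_p[c+c']\le T_p[c]+T_p[c']$.
\item[(iii)] $T_p[c](x_1)\le2\,\E\big[\Lambda\wedge\sum_ic(x_i)\big]$, where $x_1,x_2,\ldots$ is the chain induced by $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow by backward induction from the terminal nodes.
For (ii) we use $\Lambda\wedge(a+b)\le(\Lambda\wedge a)+(\Lambda\wedge b)$ for $a,b\ge0$.

For (iii), let $\nu$ be the first index with $\sum_{i\le\nu}c(x_i)>\Lambda$, or the index of the terminal node if there is none.
This is a bounded stopping time.
Iterating $T_p[c]\le c+pT_p[c]$ up to $\nu$ gives
\[
T_p[c](x_1)\le\E\Big[\sum_{i<\nu}c(x_i)+T_p[c](x_\nu)\Big].
\]
The first term inside the expectation is at most $\Lambda\wedge\sum_ic(x_i)$.
So is the second, since it is at most $\Lambda$ and vanishes unless $\sum_ic(x_i)>\Lambda$.
\end{proof}

Let $p,q$ be distributions on $\cS$ with $\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2\le\rho$.
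The identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and the Cauchy--Schwarz inequality show that every $X:\cS\to\mathbb R$ satisfies
\begin{equation}\label{eq:cs}
|qX-pX|\le2\sqrt{\rho\;p(X^2)}+\rho\|X\|_\infty .
\end{equation}
We use this to pass between the true and the empirical chain while losing only a constant factor, whatever the length of an episode.

\begin{lemma}\label{lem:change}
Suppose that \eqref{eq:hell} holds, and let $(p,q)$ be $(P,\hP^t)$ or $(\hP^t,P)$.
For every hierarchical policy and every cost $c$, we have $T_q[c]\le3\,T_p[c+u^t]$.
\end{lemma}

\begin{proof}
Let $w=T_q[c]$, and let $\mathrm{Var}=p(w^2)-(pw)^2$ be its one-step variance under $p$.
At a step node with count $n\ge1$, apply \eqref{eq:cs} with $X=w_x-pw(x)$ and $\rho=\beta(n)/n$.
This gives
\[
qw-pw\le2\sqrt{\rho\,\mathrm{Var}}+\rho\Lambda\le\frac{\mathrm{Var}}{3\Lambda}+4\Lambda\rho\le\frac{\mathrm{Var}}{3\Lambda}+u^t .
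\]
The resulting inequality is trivial if $n=0$, and also at choice nodes, where $qw=pw$.
Hence $w-pw\le c+u^t+\mathrm{Var}/(3\Lambda)$ at every non-terminal node, and the right-hand side is nonnegative.

The function $\phi(y)=y+y^2/\Lambda$ is increasing and $3$-Lipschitz on $[0,\Lambda]$, and $p\phi(w)=\phi(pw)+\mathrm{Var}/\Lambda$.
Therefore
\[
\phi(w)\le\phi(pw)+3(c+u^t)+\mathrm{Var}/\Lambda=3(c+u^t)+p\phi(w).
\]
Since $\phi(w)\le2\Lambda$, Lemma~\ref{lem:trunc}(i) yields $w\le\phi(w)\le3T_p[c+u^t]$.
\end{proof}

\section{The Penalized Value Functions}\label{app:penalty}

We first prove Proposition~\ref{prop:ass} and then derive the two reference functions from Assumption~\ref{ass:new}.

\begin{proof}[Proof of Proposition~\ref{prop:ass}]
(a) Since $\bm V^*_{m+1}$ takes values in $[0,\bm B]$, the second terms of $J_m^\pi(\sigma)$ and $J_m^{\pi^{*,k}}(\sigma)$ differ by at most $\frac{\bm B}2\|\mu^\pi(\cdot|g(\sigma))-\mu^{\pi^{*,k}}(\cdot|g(\sigma))\|_1$.
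Assumption~\ref{ass:old} bounds this by $\bm B$ times the suboptimality of $\pi$.
It bounds the difference of the first terms by the suboptimality itself.

(b) There are finitely many tuples $(m,\sigma,k,\pi)$.
It thus suffices to show that $J^\pi_m(\sigma)=\bm Q^*_m(\sigma,k)$ whenever $V_1^\pi(g(\sigma);R^k)=V_1^k(g(\sigma))$.
By \eqref{eq:gaps}, such a policy has zero gap at every pair $(h,s)$ that it reaches from $g(\sigma)$ with positive probability.
Replacing its actions by those of $\pi^{*,k}$ at all other pairs gives an optimal policy with the same trajectory law from $g(\sigma)$.
The hypothesis now gives the equality.
\end{proof}

Define $W^+(m,\sigma)=W^-(m,\sigma)=\bm V^*_m(\sigma)$ at choice and terminal nodes.
At a step node $x=(m,\bm s,k,h,s)$, let
\begin{equation}\label{eq:W}
\begin{aligned}
W^+(x)&=\max_a\big[Y_{\bm s}(s,a)-\lambda\Delta_h^k(s,a)+PW^+_x(s,a)\big],\\
W^-(x)&=\min_a\big[Y_{\bm s}(s,a)+\lambda\Delta_h^k(s,a)+PW^-_x(s,a)\big].
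\end{aligned}
\end{equation}
These functions depend on the instance only.

\begin{lemma}\label{lem:penalty}
We have $0\le W^-\le W^+\le\bm B$.
Under Assumption~\ref{ass:new}, every choice node $x=(m,\sigma)$ and every $k$ satisfy
\[
W^+(x[k])=W^-(x[k])=\bm Q_m^*(\sigma,k).
\]
\end{lemma}

\begin{proof}
All terms in the definition of $W^-$ are nonnegative.
Inserting an action with zero gap in both lines of \eqref{eq:W} gives $W^-\le W^+$ by backward induction.
Dropping the penalty bounds $W^+(x)$ by the expected remaining reward of some way of completing the episode, which is at most $\bm B$.

By dynamic programming over the $H$ steps of the call, and by \eqref{eq:gaps},
\[
W^+(x[k])=\max_\pi\Big[J_m^\pi(\sigma)-\lambda\big(V_1^k(g(\sigma))-V_1^\pi(g(\sigma);R^k)\big)\Big].
\]
Under Assumption~\ref{ass:new} each bracket is at most $\bm Q^*_m(\sigma,k)$, and $\pi^{*,k}$ attains this value.
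The argument for $W^-$ is symmetric.
\end{proof}

Given an SMDP policy $\bm\pi$, let $\bm\Delta$ be the cost that equals $\bm V^*_m(\sigma)-\bm Q^*_m(\sigma,\bm\pi_m(\sigma))$ at choice nodes and zero elsewhere.
Under any hierarchical policy, Lemma~\ref{lem:penalty} gives $W^\pm=\bm\Delta+PW^\pm$ at choice nodes.
Together with \eqref{eq:W}, this shows that at all non-terminal nodes
\begin{equation}\label{eq:Wineq}
W^-\le Y+\bm\Delta+\lambda\Delta+PW^-,\qquad W^+\ge Y+\bm\Delta-\lambda\Delta+PW^+ .
\end{equation}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{ass:new}, every hierarchical policy satisfies
\[
|\bm V_1^*(\sigma_1)-\bm V_1^{\bm\pi,\pi}(\sigma_1)|\le T_P[\bm\Delta+\lambda\Delta](x_1).
\]
\end{lemma}

\begin{proof}
Let $W(x)\in[0,\bm B]$ be the expected remaining reward of the policy at node $x$, so that $W=Y+PW$.
By \eqref{eq:Wineq}, both $w=W^--W$ and $w=W-W^+$ satisfy $w\le\bm\Delta+\lambda\Delta+Pw$.
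Both are at most $\bm B\le\Lambda$ and vanish at terminal nodes.
Apply Lemma~\ref{lem:trunc}(i) and evaluate at $x_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We define a good event, bound the low-level and high-level gaps of the returned policy in terms of $L^\tau(x_1)$, and then bound $\tau$.

\textbf{The good event.}
For $y\in[0,B]$, let
\[
F_\pm(y)=y\pm\eta\,\frac yB\Big(2-\frac yB\Big).
\]
Then $F_\pm(0)=0$ and $y-\eta\le F_-(y)\le y\le F_+(y)\le y+\eta$.
Since $\eta\le B/2$, the slope of $F_-$ lies in $[0,1]$ and that of $F_+$ lies in $[1,2]$.
Hence for $y,y'\in[0,B]$ and $r,c\ge0$,
\begin{equation}\label{eq:slopes}
\begin{aligned}
y\le r+y'\quad&\Longrightarrow\quad F_-(y)\le r+F_-(y'),\\
y\ge r-c+y'\quad&\Longrightarrow\quad F_+(y)\ge r-2c+F_+(y').
\end{aligned}
\end{equation}
Define $\bm F_\pm$ on $[0,\bm B]$ in the same way, with $(\bm B,\bm\eta)$ in place of $(B,\eta)$.
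These maps have the corresponding properties.

Let $\mathcal F_t$ be the history of the first $t$ episodes.
For $t<\tau$, let $Z_t=\Lambda\wedge\sum_iu^t(s_i,a_i)$, where the sum runs over the $N$ steps of episode $t+1$.
Set $Z_t=0$ for $t\ge\tau$.
The event $\cE$ is the intersection of the following three events.
\begin{enumerate}
\item[(E1)] Inequality \eqref{eq:hell} holds.
\item[(E2)] For all $t$, at every pair $(s,a)$, each function $v=V^k_{h+1}$ satisfies
\[
F_-(Pv)\le\omega^t+\hP^tF_-(v),\qquad F_+(Pv)\ge-\omega^t+\hP^tF_+(v).
\]
Moreover, for each step node $x$, the functions $v=W^+_x$ and $v=W^-_x$ satisfy the same inequalities with $\bm F_\pm$ and $\bm\omega^t$.
\item[(E3)] For all $t_0\ge1$, $\ \sum_{t<t_0}\E[Z_t|\mathcal F_t]\le2\sum_{t<t_0}Z_t+2\Lambda\log(3/\delta)$.
\end{enumerate}
Lemma~\ref{lem:events} shows that $\mathbb P(\cE)\ge1-\delta$.
In the rest of this appendix we work on $\cE$ and under Assumption~\ref{ass:new}.

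\textbf{Correctness.}
Fix an iteration $t$ and drop it from the notation.
Write $\pi=\pi^{t+1}$, $\hT=T_{\hP}$, $L=L^t(x_1)$ and $\xi=\bm H\lambda\eta$.
By backward induction in \eqref{eq:high}, under any policy of the form $(\bm\pi,\pi)$,
\begin{equation}\label{eq:Lmax}
\hT[u](x_1)\le L,\qquad\text{with equality if $\bm\pi$ is greedy for $L^t$.}
\end{equation}

\begin{lemma}\label{lem:low}
For every SMDP policy $\bm\pi$, under $(\bm\pi,\pi)$ we have $\hT[\lambda\Delta](x_1)\le2\xi+2L$.
\end{lemma}

\begin{proof}
We first show that $\oV^k_h\ge F_-(V_h^k)$ by backward induction on $h$.
Both sides vanish for $h=H+1$, and the claim is clear where $\oV^k_h(s)=B$.
Otherwise, evaluating at $(s,\pi^{*,k}_h(s))$,
\[
\oV^k_h(s)\ge R^k+\omega+\hP F_-(V^k_{h+1})\ge R^k+F_-(PV^k_{h+1})\ge F_-(V_h^k(s)).
\]
The three steps use the inductive hypothesis, (E2) and \eqref{eq:slopes}, respectively.

Let $d(x)=\oV^k_h(s)-F_+(V_h^k(s))$ at step nodes and $d=0$ at all other nodes.
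The previous paragraph gives $-2\eta\le d\le B$.
At the pair $(s,\pi^k_h(s))$ we have $V^k_h(s)=R^k+\Delta^k_h+PV^k_{h+1}$.
Thus \eqref{eq:low}, \eqref{eq:slopes} and (E2) give
\[
\oV^k_h(s)\le R^k+\omega+\hP\oV^k_{h+1},\qquad
F_+(V_h^k(s))\ge R^k+\Delta_h^k-\omega+\hP F_+(V^k_{h+1}).
\]
Subtracting, we obtain
\begin{equation}\label{eq:d}
d+\Delta\le2\omega+\hP d\qquad\text{at step nodes.}
\end{equation}
This includes $h=H$, because $\oV^k_{H+1}-F_+(V^k_{H+1})=0$.

Let $j(x)$ be the number of calls not yet started.
It equals $\bm H-m+1$ at a node $(m,\sigma)$ and $\bm H-m$ at the step nodes of call $m$.
Consider
\[
w=\hT[\lambda\Delta]+\lambda d-2\lambda\eta j .
\]
It vanishes at terminal nodes and is at most $\Lambda+\lambda B\le2\Lambda$.
A transition from a step node leaves $j$ unchanged, so \eqref{eq:d} gives $w\le2\lambda\omega+\hP w$ there.
At a choice node $x$ where $\bm\pi$ selects $k$, we have $w(x[k])-w(x)=\lambda d(x[k])+2\lambda\eta\ge0$.
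Hence $w\le2u+\hP w$ at all non-terminal nodes.
Lemma~\ref{lem:trunc}(i) and \eqref{eq:Lmax} give $w(x_1)\le2L$, and $w(x_1)=\hT[\lambda\Delta](x_1)-2\xi$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $\widehat{\bm\pi}$ be greedy for $\hW$.
Under $(\widehat{\bm\pi},\pi)$ we have $\hT[\bm\Delta](x_1)\le2\bm\eta+6\xi+9L$.
\end{lemma}

\begin{proof}
Let $\zeta=2\xi+3L$.
By Lemma~\ref{lem:low}, Lemma~\ref{lem:trunc}(ii) and \eqref{eq:Lmax}, we have $\hT[\lambda\Delta+\bm\omega](x_1)\le\zeta$ under every policy $(\bm\pi,\pi)$.
Apply \eqref{eq:slopes} to \eqref{eq:Wineq}.
Then use (E2) at step nodes, and the fact that transitions from choice nodes are deterministic and the same in both chains.
At all non-terminal nodes this gives
\begin{align}
\bm F_-(W^-)&\le Y+\bm\Delta+\lambda\Delta+\bm\omega+\hP\bm F_-(W^-),\label{eq:Fm}\\
\bm F_+(W^+)&\ge Y+\bm\Delta-2\lambda\Delta-\bm\omega+\hP\bm F_+(W^+).\label{eq:Fp}
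\end{align}

First consider the policy $(\bm\pi^*,\pi)$, where $\bm\pi^*$ is greedy for $\bm Q^*$, so that $\bm\Delta=0$.
Let $w=\max\{0,\bm F_-(W^-)-\hW\}$, which is at most $\Lambda$.
At a node where $w>0$ we have $\hW<\bm B$, and therefore $\hW\ge Y+\hP\hW$.
Indeed, at a step node the truncation in \eqref{eq:high} is then inactive, and at a choice node $\hW$ is a maximum over $k$.
By \eqref{eq:Fm}, $w\le\lambda\Delta+\bm\omega+\hP w$ at such nodes.
The same inequality is trivial where $w=0$.
Lemma~\ref{lem:trunc}(i) gives $w(x_1)\le\zeta$, hence
\begin{equation}\label{eq:plan}
\bm V_1^*(\sigma_1)-\hW(x_1)\le\bm\eta+\zeta .
\end{equation}

Next consider the policy $(\widehat{\bm\pi},\pi)$, under which $\hW\le Y+\hP\hW$ at all non-terminal nodes.
Let $w=\hT[\bm\Delta]+\hW-\bm F_+(W^+)$, which is at most $2\Lambda$ and vanishes at terminal nodes.
By \eqref{eq:Fp} and $\hT[\bm\Delta]\le\bm\Delta+\hP\hT[\bm\Delta]$, we have $w\le2\lambda\Delta+\bm\omega+\hP w$.
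Lemma~\ref{lem:trunc}(i) gives $w(x_1)\le2\zeta$.
Combining this with \eqref{eq:plan},
\[
\hT[\bm\Delta](x_1)\le2\zeta+\bm V^*_1(\sigma_1)+\bm\eta-\hW(x_1)\le3\zeta+2\bm\eta. \qedhere
\]
\end{proof}

Now let $t=\tau$ and consider the returned policy.
Lemmas~\ref{lem:error}, \ref{lem:change} and \ref{lem:trunc}(ii), followed by Lemmas~\ref{lem:low} and~\ref{lem:high} and \eqref{eq:Lmax}, give
\[
\big|\bm V_1^*(\sigma_1)-\bm V_1^{\widehat{\bm\pi},\pi}(\sigma_1)\big|
\le3\big(\hT[\bm\Delta]+\hT[\lambda\Delta]+\hT[u]\big)(x_1)
\le6\bm\eta+24\xi+36L .
\]
Since $\bm\eta=\varepsilon/24$, $\xi\le\varepsilon/96$ and $L\le\varepsilon/72$, this is at most $\varepsilon$.

\textbf{The number of episodes.}
Write $u^t(s,a)=b(n)/n$ with $n=n^t(s,a)$.
The function $b$ is nondecreasing.
Using $1/\eta\le2/B+96\bm H\lambda/\varepsilon$ and $\iota\le\beta$,
\begin{equation}\label{eq:b}
4\Lambda\log\frac3\delta\le b(n)\le\frac{480\bm H\lambda^2B^2+120\bm B^2}{\varepsilon}\,\iota(n)+14\Lambda\beta(n).
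\end{equation}
Fix an integer $t_0$ with $1\le t_0\le\tau$.
Let $\bar b=b(t_0N)$ and $n_0=\bar b/\Lambda$, so that $n_0\ge1$.
For $t<t_0$ the algorithm does not stop.
Under the policy of episode $t+1$, \eqref{eq:Lmax} and Lemmas~\ref{lem:change} and~\ref{lem:trunc} therefore give
\begin{equation}\label{eq:nostop}
\frac\varepsilon{72}<T_{\hP^t}[u^t](x_1)\le3T_P[2u^t](x_1)\le6T_P[u^t](x_1)\le12\,\E[Z_t|\mathcal F_t].
\end{equation}

Suppose that a pair with count $n=n^t(s,a)$ is visited $j\ge1$ times in episode $t+1$.
Then
\[
\Lambda\wedge\frac{\bar bj}n\le\bar b\Big(1\wedge\frac{2j}{n+n_0}\Big)\le3\bar b\log\frac{n+j+n_0}{n+n_0}.
\]
For the first inequality, note that $\Lambda\le\bar b$.
If $n\ge n_0$ then $1/n\le2/(n+n_0)$, and if $n<n_0$ then $\Lambda=\bar b/n_0\le2\bar b/(n+n_0)$.
The second inequality is $1\wedge2y\le3\log(1+y)$ for $y\ge0$.

The variable $Z_t$ is at most the sum of the left-hand sides over the visited pairs.
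Summing over $t$, the logarithms telescope, and by concavity
\[
\sum_{t<t_0}Z_t\le3\bar b\sum_{s,a}\log\Big(1+\frac{n^{t_0}(s,a)}{n_0}\Big)\le3\bar bSA\log\Big(1+\frac{t_0N\Lambda}{\bar bSA}\Big).
\]
Let $z=t_0\varepsilon/(\bar bSA)$.
Combining the last display with \eqref{eq:nostop}, (E3) and the lower bound in \eqref{eq:b},
\[
\frac z{864}\le6\log\Big(1+\frac{zN\Lambda}\varepsilon\Big)+\frac12\le6\log(1+z)+6\ell+\frac12 .
\]
Since $\ell\ge1$, this forces $z=\cO(\ell)$, that is,
\begin{equation}\label{eq:implicit}
t_0=\cO\big(SA\,\ell\,b(t_0N)/\varepsilon\big).
\end{equation}

It remains to remove $t_0$ from the right-hand side.
Let $G=e^\ell\log(e/\delta)$, which is at least each of $SA$, $N$, $\ell$ and $\Lambda/\varepsilon$.
We have $\beta(t_0N)=\cO(G^2\sqrt{t_0})$, and $b(n)/\varepsilon=\cO(G^3\beta(n))$ by \eqref{eq:b}.
So \eqref{eq:implicit} implies $\sqrt{t_0}=\cO(G^7)$, and hence $\log t_0=\cO(\ell+\log\log(e/\delta))$.
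The inequality $S\log y\le y+S\log S$ with $y=\log(e/\delta)$ now gives
\[
\beta(t_0N)=\cO\Big(\log\frac1\delta+S\ell\Big),\qquad
\iota(t_0N)=\cO\Big(\log\frac1\delta+\min\{S\ell,\log(2SANK\bm S)\}\Big).
\]
Insert these bounds in \eqref{eq:b} and \eqref{eq:implicit}.
The term $\Lambda\log(1/\delta)/\varepsilon$ can be absorbed in the $1/\varepsilon^2$ term, because $\Lambda/\varepsilon\le\Lambda^2/\varepsilon^2\le2(\bm B^2+\lambda^2B^2)/\varepsilon^2$.
Thus every integer $t_0\le\tau$ obeys the bound of the theorem.
In particular $\tau$ is finite and obeys it too. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{The instances.}
We take $K=\bm S=1$ and omit the corresponding indices.
The set $\cS$ contains a complete binary tree of depth $D=\lfloor\log_2(S-4)\rfloor-1$.
This tree has at most $S-5$ nodes and more than $S/8$ leaves, and $D+1\le H/2$.
There are five further states $\oplus,\ominus,\mathsf{door},\mathsf{hall},\mathsf{goal}$.
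Any remaining states are absorbing and carry no reward.

At an inner node of the tree, the first action moves to the left child and all other actions move to the right child.
An \emph{arm} is a pair of a leaf and an action.
An arm of type $(p,r)$ moves to $\oplus$ with probability $p$, to $\mathsf{door}$ with probability $r$, and to $\ominus$ otherwise.

Outside the tree, actions have no effect.
The state $\oplus$ stays in place with probability $q=1-1/B$ and otherwise moves to $\ominus$.
The state $\mathsf{hall}$ moves to $\mathsf{goal}$.
The states $\ominus$, $\mathsf{door}$ and $\mathsf{goal}$ are absorbing.

Let $\Sigma=\cS\setminus\{\oplus,\ominus,\mathsf{door}\}$, let $g$ be the inclusion, and let $\sigma_1$ be the root.
Set $f(\oplus)=f(\ominus)=\sigma_1$ and $f(\mathsf{door})=\mathsf{hall}$, and let $f$ be the identity elsewhere.
The reward $R$ is $1$ at $\oplus$, the reward $Y$ is $\bm B/N$ at $\mathsf{goal}$, and all other rewards are zero.
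The value bounds hold because $\sum_{i\ge0}q^i=B$ and an episode has $N$ steps.
If $B=\bm B=1$, then $\oplus$ is visited at most once in a call and $Y\le1/N$, so the rewards are sparse.

Let
\[
\gamma=\frac{48\varepsilon}{\bm H\bm B}\le\frac1{2\bm H},\qquad
\theta=\frac{6\gamma\bm B}{\lambda B}=\frac{288\varepsilon}{\bm H\lambda B}\le\frac18,
\]
and fix an arm, called arm $0$.
In instance $0$, arm $0$ has type $(\frac12+\theta,\gamma)$ and all other arms have type $(\frac12,0)$.
For each arm $i\ne0$, instance $i$ is obtained from instance $0$ by giving arm $i$ the type $(\frac12+2\theta,0)$.
There are at least $SA/16$ such arms.

\textbf{The assumptions hold.}
From a state outside the tree all policies behave identically, so there is nothing to check.
From a state in the tree, a policy pulls exactly one arm, earns no reward $Y$ during the call, and ends in $\oplus$, $\ominus$ or $\mathsf{door}$.
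After the pull there remain $j\ge H/2\ge2$ steps, where $j$ depends only on the starting state.
An arm of type $(p,r)$ has subproblem value $p\kappa$, where $\kappa=\sum_{i<j}q^i$.
The call ends in $\oplus$ with probability $pq^j$ and in $\mathsf{door}$ with probability $r$.
Since $j\ge2$ and $j\ge B/2$,
\[
\kappa\ge2q^j,\qquad\kappa=B(1-q^j)\ge B(1-e^{-1/2})\ge B/3 .
\]

Suppose that a policy $\pi$ pulls an arm of type $(p,r)$, and that the optimal policy pulls one of type $(p^*,r^*)$ from the same starting state.
If the types agree, all differences in both assumptions are zero.
Otherwise $p^*-p\ge\theta$, and the suboptimality of $\pi$ is
\[
\chi=(p^*-p)\kappa\ge\theta B/3=2\gamma\bm B/\lambda .
\]
Since $f(\oplus)=f(\ominus)$, we have $|J_m^\pi-\bm Q_m^*|\le|r-r^*|\bm B\le\gamma\bm B\le\lambda\chi$.
This is Assumption~\ref{ass:new}.
If $\lambda\le\bm B$, then $\gamma\le\chi/2$ and
\[
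\tfrac12\|\mu^\pi-\mu^{\pi^*}\|_1\le(p^*-p)q^j+\gamma\le\chi .
\]
Both policies earn zero under $Y$ during the call, so Assumption~\ref{ass:old} holds.

\textbf{The output identifies the instance.}
A hierarchical policy pulls the same arm in every call that starts at the root.
If this is not arm $0$, its value is zero in every instance.
If it is arm $0$, its value in every instance is
\[
v=\frac{\bm B}N\sum_{m=1}^{\bm H-1}\gamma(1-\gamma)^{m-1}\big((\bm H-m)H-1\big)
\ge\frac{\bm B}N\cdot\frac\gamma2\cdot\frac H2\cdot\frac{\bm H(\bm H-1)}2\ge\frac{\gamma\bm H\bm B}{16}=3\varepsilon .
\]
From the root, the optimal subproblem policy pulls arm $0$ in instance $0$ and arm $i$ in instance $i$.
Hence $\bm V^*_1(\sigma_1)$ equals $v$ in instance $0$ and zero in the others.

Suppose that an algorithm achieves \eqref{eq:goal} in $t$ episodes.
Let $E$ be the event that it stops within $t$ episodes and that its output pulls arm $0$.
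Let $\mathbb P_i$ be the law, in instance $i$, of its internal randomness and its first $t\wedge\tau$ episodes.
Then $\mathbb P_0(E^c)\le\delta$ and $\mathbb P_i(E)\le\delta$ for $i\neq0$.

\textbf{Change of measure.}
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore2020} states that $\mathbb P_0(E^c)+\mathbb P_i(E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P_0,\mathbb P_i))$.
Let $n_i$ be the number of pulls of arm $i$ in the first $t\wedge\tau$ episodes.
Instances $0$ and $i$ differ only at this arm, so the chain rule and $\theta\le1/8$ give
\begin{equation}\label{eq:kl}
\log\frac1{4\delta}\le\mathrm{KL}(\mathbb P_0,\mathbb P_i)=-\tfrac12\log(1-16\theta^2)\,\E_0[n_i]\le11\theta^2\,\E_0[n_i].
\end{equation}
A call contains at most one pull, so $\sum_in_i\le\bm Ht$.
Summing \eqref{eq:kl} over $i\ne0$ yields
\[
t\ge\frac{SA}{176\,\bm H\theta^2}\log\frac1{4\delta}=\frac1{176\cdot288^2}\cdot\frac{SA\bm H\lambda^2B^2}{\varepsilon^2}\log\frac1{4\delta},
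\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\textbf{Upper bound.}
In this appendix, set $\Lambda=\bm B$, $\bm\eta=\varepsilon/4$ and $u^t(s,a)=b(n)/n$, where $n=n^t(s,a)$ and $b(n)=(5\bm B^2/\bm\eta+4\bm B)\beta(n)$.
At iteration $t$, the algorithm finds a hierarchical policy that maximizes $\hT[u^t](x_1)$.
If the maximum exceeds $\varepsilon/72$, it runs that policy.
Otherwise it stops and returns a hierarchical policy that maximizes $\hT[Y](x_1)$.

We work on the events (E1) and (E3), whose proofs in Appendix~\ref{app:events} are unchanged.
Take any hierarchical policy, and let $W=Y+PW$ be its value function on nodes.
Lemma~\ref{lem:onestep}(a) holds for all functions at once.
With \eqref{eq:slopes} it gives
\[
\bm F_-(W)\le Y+u^t+\hP\bm F_-(W),\qquad\bm F_+(W)\ge Y-u^t+\hP\bm F_+(W).
\]
By Lemma~\ref{lem:trunc}, the first inequality implies $\bm F_-(W)\le\hT[Y]+\hT[u^t]$.
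The second implies $\hT[Y]-\bm F_+(W)\le\hT[u^t]$.
Upon stopping, every hierarchical policy therefore satisfies
\[
|W(x_1)-\hT[Y](x_1)|\le\bm\eta+\varepsilon/72\le\varepsilon/2,
\]
which proves \eqref{eq:one}.

The derivation of \eqref{eq:implicit} used only (E1), (E3), that $b$ is nondecreasing with $b\ge4\Lambda\beta$, and that each executed policy has $\hT[u^t](x_1)>\varepsilon/72$.
It therefore applies here.
The bound on $\beta(t_0N)$ follows as before, and we obtain the stated number of episodes.

\textbf{Lower bound.}
Modify the instances of Appendix~\ref{app:lower} by adding $\ominus$ to $\Sigma$ and setting $f(\ominus)=\ominus$.
Let $\theta=5\varepsilon/\bm B\le1/8$.
Arm $0$ now has type $(0,\frac12+\theta)$, arm $i$ has type $(0,\frac12+2\theta)$ in instance $i\neq0$, and all other arms have type $(0,\frac12)$.
An episode contains exactly one pull.
An arm of type $(0,r)$ has value $r\bm B(N-H-1)/N$, and $(N-H-1)/N\ge1/4$.
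The best arm thus exceeds all others by at least $\theta\bm B/4>\varepsilon$, so an output that satisfies \eqref{eq:one} must pull it.
Inequality \eqref{eq:kl} holds as before, and $\sum_in_i\le t$.
Hence $t\ge SA\log(1/(4\delta))/(176\,\theta^2)$. \qed

\section{On High-Probability Events}\label{app:events}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.
The first lemma is stated for $(B,\eta,F_\pm)$, and it applies equally to $(\bm B,\bm\eta,\bm F_\pm)$.

\begin{lemma}\label{lem:onestep}
Let $p$ be a distribution on $\cS$ and $v:\cS\to[0,B]$.
Let $X$ be either $F_+(v)-F_+(pv)$ or $F_-(pv)-F_-(v)$.
\begin{enumerate}
\item[(a)] If a distribution $q$ satisfies $\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2\le\rho$, then $qX\le5B^2\rho/\eta$.
\item[(b)] Let $\widehat p_n$ be the empirical distribution of the first $n$ terms of an i.i.d.\ sequence with law $p$, and let $y>0$. With probability at least $1-e^{-y}$, we have $\widehat p_nX\le4B^2y/(\eta n)$ for all $n\ge1$.
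\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling we may assume that $B=1$ and $\eta\le1/2$.
Let $D=v-pv$.
Expanding the quadratic gives $X=\alpha D-\eta D^2$, where $\alpha=\pm1+2\eta(1-pv)$ satisfies $|\alpha|\le2$.
Since $F_\pm$ are $2$-Lipschitz, we also have $|X|\le2|D|\le2$.

(a) We have $pX=-\eta\,p(D^2)$, so \eqref{eq:cs} gives
\[
qX\le-\eta\,p(D^2)+4\sqrt{\rho\,p(D^2)}+2\rho\le4\rho/\eta+2\rho\le5\rho/\eta .
\]

(b) Let $U=\eta\alpha D/4$.
Then $pU=0$, $|U|\le1/4$ and $U^2\le\eta^2D^2/4$.
Hence $e^{\eta X/4}\le e^{U-U^2}\le1+U$, and the mean of $e^{\eta X/4}$ under $p$ is at most $1$.
Apply Ville's inequality to $\exp(\eta n\,\widehat p_nX/4)$.
\end{proof}

\begin{lemma}\label{lem:events}
$\mathbb P(\cE)\ge1-\delta$.
\end{lemma}

\begin{proof}
We may assume that the states following the successive visits to $(s,a)$ are read from an i.i.d.\ sequence with law $P(\cdot|s,a)$ that is drawn in advance.

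Event (E1) is trivial if $S=1$.
For $S\ge2$, Proposition~1 of \citet{jonsson2020} states that the empirical distributions of i.i.d.\ samples from a law $p$ on $S$ points satisfy
\[
\mathbb P\Big(\exists n\ge1:\ n\,\mathrm{KL}(\widehat p_n,p)>\log\frac1{\delta'}+(S-1)\log\Big(e\Big(1+\frac n{S-1}\Big)\Big)\Big)\le\delta'.
\]
Take $\delta'=\delta/(3SA)$ and use $\sum_s(\sqrt{\widehat p_n(s)}-\sqrt{p(s)})^2\le\mathrm{KL}(\widehat p_n,p)$.
A union bound over $(s,a)$ shows that (E1) fails with probability at most $\delta/3$.

For (E2), note that $W^\pm_x$ depends on $x=(m,\bm s,k,h,s)$ only through $(m,\bm s,k,h)$.
So (E2) involves at most $KH+2NK\bm S\le3NK\bm S$ functions, none of which depends on the data.
Apply Lemma~\ref{lem:onestep}(b) with $y=\log(18SANK\bm S/\delta)$ to each function, each pair $(s,a)$ and both choices of $X$.
Outside an event of probability $\delta/3$, the inequalities of (E2) hold with $y$ in place of $\iota(n)$.
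On (E1), Lemma~\ref{lem:onestep}(a) shows that they also hold with $\beta(n)$ in place of $\iota(n)$.
Since $\iota(n)=\beta(n)\wedge y$, the events (E1) and (E2) hold together with probability at least $1-2\delta/3$.

For (E3), the inequality $e^{-z}\le1-z/2$ on $[0,1]$ gives $\E[e^{-Z_t/\Lambda}|\mathcal F_t]\le\exp(-\E[Z_t|\mathcal F_t]/(2\Lambda))$.
Hence
\[
\exp\Big(\frac1\Lambda\sum_{t<t_0}\big(\tfrac12\E[Z_t|\mathcal F_t]-Z_t\big)\Big)
\]
is a supermartingale in $t_0$.
By Ville's inequality, (E3) fails with probability at most $\delta/3$.
\end{proof}

\end{document}
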